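\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}

\title{BAR-Strong Equilibrium in the Verifier's Dilemma:\\ Exact Thresholds for Linear Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when honest block verification by $n$ agents can be a BAR-strong equilibrium of the repeated game. Such an equilibrium withstands $f$ Byzantine agents together with a coalition of $g$ rational agents who share their work and their gains. Our model is synchronous, has an ideal ledger that cannot check blocks, and gives Byzantine agents no private channel to the coalition. If a check only reveals whether a block is valid, we prove that no protocol with small error is BAR-strong for $f\ge1$ and $g\ge2$, whatever the fines, trap blocks and discount factor. Suppose instead that a check evaluates a costly linear map over a large field, while linear combinations and shared randomness are free. Then a protocol that has no judge of validity and is BAR-strong for every stream of blocks exists if and only if $n>2f+g$, at every discount factor. For coalitions that plan against the worst Byzantine behaviour, the threshold is $n>\max(2f,f+g)$. Our protocol replaces replicated checks by coded ones and uses neither fines nor traps. For small error, it asks at most one more check per agent than any BAR-strong protocol must. The construction extends to bounded arithmetic programs over the reals when only multiplications and divisions are costly.
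\end{abstract}

\section{Introduction}

A blockchain tolerates faults because many agents verify each block. Verification is costly, so each of them would prefer to rely on the others. This is the Verifier's dilemma \cite{Luu}. Its natural setting is the BAR model \cite{BAR}, in which Byzantine, altruistic and rational agents coexist.

Reynouard, Laraki and Gorelkina \cite{RLG} introduced the BAR Nash equilibrium (BARNE), in which each rational agent best-replies to the worst Byzantine behaviour. They showed that fines and trap blocks make honest verification a globally stable BARNE. They also noted what this leaves out: a coalition can have one member check the block and tell the others. The saving grows with the coalition, and it erodes the redundancy on which safety rests. The notion that excludes such deviations is the BAR-strong, or $(k,t)$-robust, equilibrium of \cite{ADGH}. The authors of \cite{RLG} argued informally that a bounty for betraying the coalition yields it in the static game, and asked under which conditions it can hold in the repeated game.

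We answer this question. The obstacle is neither patience nor the size of the fines. Fault tolerance forces two agents to run the same check, and two agents who run the same check can always share it. The way out is to obtain redundancy without repetition. We give every agent a different check, so that any $g$ agents have independent tasks while the $n$ results form a codeword. The code tells the ledger both which blocks are valid and whom to pay.

Pooling has long been recognised as a weakness of verification protocols. Koch and Reitwie{\ss}ner \cite{KR} list it among the main problems of TrueBit \cite{TrueBit}, and address it with personalised proofs whose security they conjecture. Wong and Alvisi \cite{WA} observed that coalition-resilient equilibria are hard to obtain when communication is costly, and proposed weaker notions. A common remedy is to reward betrayal \cite{Dong,TRAP,PoD}, which destabilises an agreement but does not make it unprofitable. The mechanism of \cite{Kong} resists communication between provers if they cannot commit to redistribute their payoffs. Zhao, Chen and Zhou \cite{ZCZ} dispense with ground truth and tolerate a limited share of malicious verifiers, all of whom inspect the same object. The recent consensus protocol of \cite{WYF} prices verification and deters unilateral deviations.

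Our algebraic tools are classical. Masking an input by a random polynomial comes from secret sharing \cite{Shamir}, instance hiding \cite{BF} and Lagrange coded computing \cite{LCC}, where it provides privacy. Here the masks are public and serve to prevent savings. In this they are closer to the non-amortisable proofs of work of \cite{BRSV}. Tests at secret points appear in information checking \cite{RB}, and extra random evaluations are used in \cite{Sol} to decode beyond the usual radius. Our lower bounds use simulation in the manner of \cite{PSL}, and we count multiplications by linear independence as in \cite{Win}. To our knowledge, the equilibrium results and their matching bounds are new.

\paragraph{Our contributions}
All results are in the model of Section~\ref{sec:model} and hold for every discount factor. A \emph{judge} is a trusted procedure that reveals the truth to the ledger after its decision, for the purpose of payments. First, we find the limits of what incentives can achieve:
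\begin{itemize}
\item With the yes-or-no checks of \cite{RLG}, $f\ge1$ and $g\ge2$, no protocol with error below $f/(n+f)$ is BAR-strong, even with a judge (Theorem~\ref{thm:opaque}). This covers the static game, so the informal claim of \cite{RLG} does not hold for that definition of equilibrium.
\item For any kind of black-box check, a protocol with no judge and error below $1/2$ can be BAR-strong on a stream of valid blocks only if $n>2f+g$. The coalitional version of BARNE needs $n>\max(2f,f+g)$ (Theorem~\ref{thm:necessary}).
\end{itemize}
Second, we reach these limits when linear operations are free:
\begin{itemize}
\item With linear checks over a large field, a single protocol meets both thresholds, with a reward arbitrarily close to the cost of the work (Theorem~\ref{thm:main}).
\item It verifies $\ell$ blocks with $\lceil(\ell+1)/(n-f-g)\rceil$ checks per agent. Every protocol with linear checks and error below $1/(2\ell)$ that is BAR-strong for all streams needs $\lceil\ell/(n-f-g)\rceil$ (Theorem~\ref{thm:load}).
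\item The same thresholds suffice for every bounded arithmetic program over the reals, if only multiplications and divisions are costly (Theorem~\ref{thm:programs}).
\end{itemize}

\section{BAR Model and Equilibria}\label{sec:model}

\subsection{Model Primitives}

The set of agents is $N=\{1,\dots,n\}$. We fix a bound $0\le f<n$ on the number of Byzantine agents and a bound $1\le g\le n$ on the size of a coalition. The number of rational agents is not restricted.

In each round $t=0,1,\dots$, a \emph{source} makes a proposal $b$ of $\ell\ge1$ blocks, each valid or invalid. As in the endorsement game of \cite{RLG}, the proposers are not players. The source is any randomised rule that depends on the past, so it covers honest proposers, Byzantine proposers and trap blocks. A hidden state $\omega$ is then drawn from a law $\mu_b$ on a finite set, independently of the past. An agent learns about the proposal through \emph{checks}: he picks a test from a given family of functions of $\omega$, pays $c>0$ and sees its value. The laws and the tests form the \emph{technology}. We assume that some proposal $b^\circ$ has only valid blocks and that some proposal has an invalid one.

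The agents exchange messages with a \emph{ledger}, a trusted randomised machine that stands for the on-chain logic. A round has a bounded number of phases. In each phase, agents make checks and then send their messages simultaneously. The ledger accepts or rejects each block and makes bounded payments, which may be negative. It cannot make checks. We say that there is a \emph{judge} if the ledger is told $\omega$ after its decisions and before the payments of the round. This idealises the dispute procedure on which fines rely.

A \emph{protocol} consists of a ledger and a prescribed strategy profile $\tau$, with a bounded number of checks per round. Agent $i$'s payoff is
\[
u_i=\E\sum_{t\ge0}\delta^t\big(p_{i,t}-c\,k_{i,t}-L\,\mathbf 1\{\text{an invalid block is accepted in round }t\}\big),
\]
where $p_{i,t}$ is his payment, $k_{i,t}$ his number of checks, $L\ge0$ and $\delta\in[0,1)$. The case $\delta=0$ is the static game.

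A Byzantine set $F$ acts jointly and knows $b$ and $\omega$ for free. It sees neither the private coins of the other agents nor their messages of the current phase. A coalition $G$ acts as a single player: its members share all their information and maximise $u_G=\sum_{i\in G}u_i$. Transferable utility is also the assumption made for coalitions in \cite{RLG}. The sets $F$ and $G$ interact only through the ledger.\footnote{If a Byzantine agent could privately hand out $\omega$, skipping the checks would be a profitable reply to him in every protocol. Theorem~\ref{thm:main}(b) does not need this assumption.}

A protocol has \emph{error} $\eta$ if, whenever at most $f$ agents deviate, each block is misjudged with probability at most $\eta$ given the past and the proposal. Its \emph{load} is the largest number of checks that $\tau$ asks of one agent in one round of such a run.

\subsection{Two types of checks}

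\begin{itemize}
\item \emph{Opaque checks.} The state is the list of validities, and test $j$ returns the validity of block $j$. For $\ell=1$ this is the technology of \cite{RLG}.
\item \emph{Linear checks} over a field $\F$ of size $q$, with $d$ \emph{decoys}. A proposal is a vector $e\in\F^\ell$, and block $j$ is valid if and only if $e_j=0$. The state is $(e,\rho)$, with $\rho$ uniform in $\F^d$. The tests are the linear forms on $\F^{\ell+d}$. The \emph{decoy part} of a test is its vector of last $d$ coefficients.
\end{itemize}

The second type is a black-box model of the following situation. Blocks are vectors $x_j$, and $x_j$ is valid when $\varphi(x_j)=0$ for an expensive linear map $\varphi$. The pairing equation of a BLS signature \cite{BLS} under a fixed key has this form. A shared random seed supplies $d$ more vectors, the decoys, whose images are $\rho_1,\dots,\rho_d$. An agent combines these vectors for free and pays to apply $\varphi$ once. Unlike trap blocks, decoys are public and nobody needs to know their images in advance.

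\subsection{BAR-Strong Equilibrium and Coalitional BARNE}

Fix a source. Below, $F$ and $G$ range over disjoint sets with $|F|\le f$ and $|G|\le g$, and unlisted agents follow $\tau$. A protocol is \emph{immune} if $u_i(s_F,\tau)\ge u_i(\tau)$ for all $F$, $s_F$ and $i\notin F$.

\begin{definition}
A protocol is \textbf{$(f,g)$ BAR-strong} if it is immune and, for all $F$, $G$, $s_F$ and $s_G$,
\[u_G(s_F,s_G,\tau)\le u_G(s_F,\tau).\]
\end{definition}

This is Definition 1 of \cite{RLG} with transferable utility. The coalition must not gain even if it knows the Byzantine strategy. Replacing this requirement by the worst-case criterion of BARNE gives a weaker notion.

\begin{definition}
A protocol is an \textbf{$(f,g)$ coalitional BARNE} if it is immune and, for all $F$, $G$ and $s_G$,
\[\inf_{s_F}u_G(s_F,s_G,\tau)\le\inf_{s_F}u_G(s_F,\tau).\]
\end{definition}

For $g=1$ this is a globally stable BARNE that is also immune. Table~\ref{tab} summarises our results on the two notions.

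\begin{table}[ht]
\centering
\caption{Necessary and sufficient conditions for a protocol with small error that is an equilibrium for every source. For linear checks, the field is large and the designer chooses $d$.}\label{tab}
\begin{tabular}{l|l|l|l}
Checks & Equilibrium & Judge & Condition\\\hline
opaque, $f\ge1$, $g\ge2$ & either & allowed & never\\
linear & BAR-strong & no & $n>2f+g$\\
linear & BAR-strong & yes & $n>\max(2f,f+g)$\\
linear & coalitional BARNE & no & $n>\max(2f,f+g)$
\end{tabular}
\end{table}

\section{Analysing Verification Protocols against Coalitions}

We first show that opaque checks cannot resist coalitions. We then give the coded protocol and prove that its thresholds are exact. Appendix~\ref{app:load} proves the bound on the load, and Appendix~\ref{app:programs} treats general programs.

\subsection{The failure of replicated checks}

\begin{theorem}\label{thm:opaque}
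Let checks be opaque, $f\ge1$ and $g\ge2$. Take any protocol, with or without a judge, whose error is $\eta<f/(n+f)$. Take any source whose first proposal contains a valid block with positive probability. Then for every $\delta$, the protocol is not an $(f,g)$ coalitional BARNE, and hence is not BAR-strong.
\end{theorem}

\begin{proof}
Let $b$ be a first proposal of positive probability in which block $j$ is valid. Consider round $0$ with proposal $b$, when all agents follow $\tau$. Let $S$ be the random set of agents who run test $j$ before the decision, and let $\mathcal A$ be the event that block $j$ is accepted. We have $\Pr[\mathcal A]\ge1-\eta$.

Now make block $j$ invalid, and let a set $F$ of size $f$ follow $\tau$ as if test $j$ returned ``valid''. With the same coins, the two runs coincide up to the decision on the event $S\subseteq F$. Hence $\Pr[\mathcal A,\ S\subseteq F]\le\eta$. A uniformly random $F$ contains a given set of size at most one with probability at least $f/n$. Averaging over $F$ gives $\Pr[\mathcal A,\ |S|\le1]\le n\eta/f$, so
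\[\Pr[|S|\ge2]\ge1-\eta-n\eta/f>0.\]

Some pair $G$ is therefore contained in $S$ with positive probability. Let this pair follow $\tau$, except that it runs test $j$ at most once in round $0$ and shares the answer. All messages, decisions and payments are unchanged, and its expected cost is strictly lower. This violates both definitions at $F=\emptyset$.
\end{proof}

\begin{remark}
A bounty for denouncing invalid endorsements does not even expose a pool to unilateral betrayal. Let two agents check and send their verdicts privately to a third. The third follows them if they agree, and checks otherwise. If one member deviates, the other two still vote correctly, so there is nobody to denounce. By rotating the roles, each member saves $c/3$ per round.
\end{remark}

\subsection{A coded protocol}

Let checks be linear and assume $n>\max(2f,f+g)$. Choose an integer $m$ with
\begin{equation}\label{eq:m}
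m(n-f-g)\ge\ell+1,
\end{equation}
and put $d=mg$ and $k=\ell+d$. We view the state as a polynomial of degree less than $k$:
\[
W(X)=\sum_{j=1}^{\ell}e_jX^{j-1}+X^{\ell}\sum_{j=1}^{d}\rho_jX^{j-1}.
\]
Evaluating $W$ at a point takes one check. For $i\in N$ and $1\le\nu\le m$, fix pairwise disjoint sets $D_{i,\nu}\subseteq\F\setminus\{0\}$ of size $D=\lfloor(q-1)/(mn)\rfloor\ge1$. Put
\[\varepsilon=\binom nf\frac kD .\]
Field elements of $O(n+\log(\ell/\eta))$ bits make $\varepsilon\le\eta$ when $m$ is minimal.

A report of agent $i$ is \emph{well formed} if it consists of $m$ pairs $(\alpha_\nu,v_\nu)$ with $\alpha_\nu\in D_{i,\nu}$. A polynomial $P$ \emph{fits} $i$ if his report is well formed and $P(\alpha_\nu)=v_\nu$ for all $\nu$. A \emph{candidate} is a polynomial of degree less than $k$ that fits at least $n-f$ agents. A candidate other than $W$ is \emph{false}.

\begin{algorithm}[ht]
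\caption{Coded verification, one round}\label{alg}
\begin{algorithmic}[1]
\Statex $\triangleright$ AGENT $i$
\For{$\nu=1,\dots,m$}
\State Draw $\alpha_\nu$ privately and uniformly in $D_{i,\nu}$
\State \textbf{Check} $v_\nu=W(\alpha_\nu)$
\EndFor
\State Report the $m$ pairs $(\alpha_\nu,v_\nu)$
\Statex $\triangleright$ LEDGER
\State \textbf{Pay} $r>0$ to each agent fitted by some candidate, and $0$ to the others
\State \textbf{Accept} block $j$ if and only if there is exactly one candidate and its coefficient of $X^{j-1}$ is zero
\end{algorithmic}
\end{algorithm}

\begin{example}
Take $n=5$, $f=1$, $g=2$ and $\ell=m=1$, so that $W(X)=e+\rho_1X+\rho_2X^2$. Each agent makes one check, as in the classical protocol, and the ledger looks for a parabola through four of the five reports. Even if two agents know that the block is valid, their two values are independent and uniform. One check does not give them both.
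\end{example}

\subsection{When is honesty a BAR-strong equilibrium?}

\begin{theorem}\label{thm:main}
Let checks be linear, $n>\max(2f,f+g)$, $m$ satisfy \eqref{eq:m}, and $d=mg$. Suppose that
\begin{equation}\label{eq:r}
r\,(1-\varepsilon-1/q)\ge mc.
\end{equation}
For every source, every $\delta\in[0,1)$ and every $L\ge0$, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] If at most $f$ agents deviate, it never accepts an invalid block. It has error $\varepsilon$, and error $0$ if $m(n-2f-g)\ge\ell$.
\item[(b)] It is an $(f,g)$ coalitional BARNE.
\item[(c)] It is $(f,g)$ BAR-strong if $n>2f+g$.
\item[(d)] If there is a judge and the ledger pays exactly the agents fitted by $W$, it is $(f,g)$ BAR-strong without the extra condition in (c).
\end{enumerate}
\end{theorem}

Any reward $r>mc$ satisfies \eqref{eq:r} in a large enough field, and no stake is required. The proof rests on two lemmas. The first says that deviators cannot forge a codeword, and the second that they cannot produce the true one at a discount.

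\begin{lemma}\label{lem:forge}
Suppose that all agents outside a set $Y$ with $|Y|<n-f$ follow $\tau$. Condition on $W$ and on everything that $Y$ has seen and done up to and including its reports. Then a false candidate exists with probability at most $\varepsilon$.
\end{lemma}

\begin{proof}
Under this conditioning, the points of the agents outside $Y$ are still independent and uniform. Fix a set $S$ of $n-f$ agents with well-formed reports. It contains some $i\notin Y$; let $\alpha$ be his first point. Condition also on all the other pairs reported by $S$. Their points are distinct, and by \eqref{eq:m} their number is $m(n-f)-1\ge k$. So at most one polynomial $P$ of degree less than $k$ passes through them. If $P\ne W$, these two polynomials agree at fewer than $k$ points. Thus $P$ fits $i$ with probability at most $k/D$ over $\alpha$. A union bound over the at most $\binom nf$ sets $S$ gives the claim.
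\end{proof}

\begin{lemma}\label{lem:work}
Suppose that a coalition of $\gamma\le g$ agents, which may know $e$, makes $K$ adaptive checks in a round before reporting. There is a set $Z$ of members, determined by its view and its reports, such that $K\ge m(\gamma-|Z|)$ and, given this view and these reports, $W$ fits each member of $Z$ with probability at most $1/q$.
\end{lemma}

\begin{proof}
Let $U\subseteq\F^d$ be the span of the decoy parts of the $K$ tests. The decoy part of the test $W(\alpha)$ is $w_\alpha=\alpha^\ell(1,\alpha,\dots,\alpha^{d-1})$. Call a member \emph{covered} if his report is well formed and $w_\alpha\in U$ for each of his points. Let $Z$ be the set of the other members.

The covered members use at most $mg=d$ points, which are distinct and nonzero. By the Vandermonde determinant, their vectors $w_\alpha$ are linearly independent. Hence $K\ge\dim U\ge m(\gamma-|Z|)$.

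Each test is chosen from the previous answers and only adds a linear equation on $\rho$. Given $e$ and the coalition's view, $\rho$ is therefore uniform on a coset of $U^\perp$. If $w_\alpha\notin U$, then $W(\alpha)$ is uniform in $\F$ and equals the reported value with probability $1/q$. An ill-formed report is never fitted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that at most $f$ agents deviate. Then $W$ is a candidate, so a unique candidate must be $W$, and no invalid block is accepted. A valid block is rejected only if a false candidate exists. As $f<n-f$, Lemma~\ref{lem:forge} bounds this probability by $\varepsilon$. Moreover, two candidates both fit at least $n-2f$ agents. If $m(n-2f-g)\ge\ell$, they share at least $k$ points and are equal. This proves (a).

In such a run, every agent who follows $\tau$ is paid and suffers no loss $L$. His payoff is exactly $r-mc$ in each round, whatever the Byzantine agents do. So the protocol is immune, and a coalition of size $\gamma$ that follows $\tau$ earns $\gamma(r-mc)$ per round.

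Now let this coalition deviate, and suppose that fewer than $n-f$ agents deviate in total. Fix any history and any proposal, and take $Z$ from Lemma~\ref{lem:work}. A member of $Z$ is paid only if $W$ fits him or a false candidate exists. By the two lemmas, the expected number of paid members of $Z$ is at most $(1/q+\varepsilon)\E|Z|$. The loss $L$ and any checks made after the reports can only lower the payoff. The coalition's expected payoff in the round is thus at most
\begin{equation}\label{eq:round}
\E\big[(\gamma-|Z|)(r-mc)+|Z|\,r\,(1/q+\varepsilon)\big]\le\gamma(r-mc),
\end{equation}
where the inequality is \eqref{eq:r}. This holds after every history, so it can be summed with the weights $\delta^t$.

If $n>2f+g$, then $|F\cup G|<n-f$, so \eqref{eq:round} applies for every $s_F$. This proves (c). For (b), take $s_F=\tau_F$. Only $|G|<n-f$ agents deviate, so \eqref{eq:round} bounds the infimum over $s_F$. In (d), false candidates do not affect payments, so \eqref{eq:round} holds for every $s_F$ without Lemma~\ref{lem:forge}.
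\end{proof}

\begin{remark}
The bound \eqref{eq:round} holds for every proposal, so a coalition would gain nothing by controlling the source. When $n>2f+g$, Lemma~\ref{lem:forge} also shows that $f+g$ arbitrary deviators get an invalid block accepted with probability at most $\varepsilon$ per round. Finally, if the linear operations cost $\lambda$ per agent and round instead of nothing, the gain from deviating is at most $\lambda$ per member and round.
\end{remark}

\subsection{Optimality of the thresholds}

The next theorem applies to every technology. The ledger may be interactive, use private channels, and base large fines on the whole history.

\begin{theorem}\label{thm:necessary}
Take any technology, any $\delta\in[0,1)$ and any protocol with error $\eta<1/2$. Then $n>2f$. Suppose moreover that there is no judge and that the source always proposes $b^\circ$.
\begin{enumerate}
\item[(a)] If the protocol is $(f,g)$ BAR-strong, then $n>2f+g$.
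\item[(b)] If it is an $(f,g)$ coalitional BARNE, then $n>f+g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b'$ be a proposal whose block $j$ is invalid. Suppose that $N$ splits into sets $A$ and $B$ of size at most $f$. In round $0$, let $A$ run $\tau$ on a sample of $\mu_{b^\circ}$ and $B$ on an independent sample of $\mu_{b'}$. The ledger cannot tell whether the proposal is $b^\circ$ and $B$ is Byzantine, or the proposal is $b'$ and $A$ is Byzantine. It would accept block $j$ with probability both at least $1-\eta$ and at most $\eta$. Hence $n>2f$.

When all agents follow $\tau$ on $b^\circ$, somebody makes a check in round $0$ with positive probability. Otherwise the decision would have the same law on $b'$. So there is an agent $i$ who, with positive probability, makes a check in round $0$ in the first phase in which any check is made.

Let $\boldsymbol\omega$ be the sequence of true states, and let $\boldsymbol\omega'$ be an independent sequence with the same law. A set of agents \emph{fakes} if it runs $\tau$ but reads the answers to its tests from $\boldsymbol\omega'$, at no cost. For each fixed $\boldsymbol\omega'$ this is a legitimate strategy. We apply the equilibrium inequalities to each $\boldsymbol\omega'$ and then average. All blocks are valid, so the loss $L$ never occurs.

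Fix a coalition $G\ni i$. For a set $Y$ disjoint from $G$ with $|Y|\le f$, consider the run in which $Y$ fakes and all others follow $\tau$. Let $P_Y$ be the expected discounted payment to $G$ in this run, and $C_Y$ its expected discounted cost. We use two facts.
\begin{itemize}
\item $C_Y>0$. Indeed, until the first check is prescribed, this run coincides with the honest one.
\item If instead $N\setminus Y$ fakes and $Y$ follows $\tau$, then $u_G=P_Y$. Indeed, exchanging $\boldsymbol\omega$ and $\boldsymbol\omega'$ shows that the messages have the same law in the two runs. Without a judge, so do the payments, and $G$ now makes no check.
\end{itemize}

(a) If $n\le2f+g$, partition $N$ into $G\ni i$, $A$ and $B$, with $|G|\le g$ and $|A|,|B|\le f$. Let $A$ be Byzantine and fake. The coalition gets $P_A-C_A$ by following $\tau$, and $P_B$ by faking along with $A$. So $P_A-C_A\ge P_B$. In the same way $P_B-C_B\ge P_A$. Adding the two gives $C_A+C_B\le0$, a contradiction.

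(b) If $n\le f+g$, partition $N$ into $G\ni i$ and $B$, with $|G|\le g$ and $|B|\le f$. With no Byzantine agent, $G$ gets $P_B$ by faking, so $u_G(\tau)\ge P_B$. Immunity against a faking $B$ gives $P_B-C_B\ge u_G(\tau)$. Hence $C_B\le0$, a contradiction.
\end{proof}

\subsection{The cost of resisting coalitions}

Replication asks $\ell$ checks of each agent. Algorithm~\ref{alg} asks $\lceil(\ell+1)/(n-f-g)\rceil$, and this is essentially the least possible.

\begin{theorem}\label{thm:load}
Let checks be linear, with any $q$ and $d$, and let $\delta\in[0,1)$. Take a protocol, with or without a judge, that has error $\eta<1/2$ and is $(f,g)$ BAR-strong for every constant source. Then $n>f+g$, and its load is at least
\[\frac{(1-2\eta)\,\ell}{n-f-g}.\]
If $\eta<1/(2\ell)$, its load is at least $\lceil\ell/(n-f-g)\rceil$.
\end{theorem}

The proof is in Appendix~\ref{app:load}. It shows that the checks of any $g$ agents must be spent on decoys, while $f$ other agents may stay silent. Theorems~\ref{thm:opaque} to~\ref{thm:load} together establish Table~\ref{tab}.

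\subsection{From linear checks to arbitrary programs}

A product is linear in each of its factors. This lets us apply the protocol to general computations, in a model that has no black box.

Let a block be a public tuple of real numbers, with one block per round. Its validity is decided by a finite algebraic computation tree with rational constants, no division, and at most $M$ multiplications on each path. Agents and ledger compute on real numbers. Additions, scalings by rationals, comparisons and random draws are free. A product or quotient of two stored reals costs $c$. The shared seed supplies independent uniform numbers in $[0,1]$. A coalition may store countably many arbitrary constants, and performs finitely many operations between two messages. The rest of Section~\ref{sec:model} is unchanged.

\begin{theorem}\label{thm:programs}
In this model, let $n>\max(2f,f+g)$. Let $m=1$ if $n-f-g\ge2$, and $m=2$ otherwise. For every $\eta>0$ and $r>mc$, there is a protocol with no judge whose ledger uses only free operations, with the following properties for every source and every $\delta\in[0,1)$.
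\begin{enumerate}
\item[(a)] If at most $f$ agents deviate, each other agent performs $2mM$ multiplications per block and is paid $2Mr$, and no invalid block is accepted. The error is $\eta$.
\item[(b)] The protocol is an $(f,g)$ coalitional BARNE.
\item[(c)] If $n>2f+g$, it is $(f,g)$ BAR-strong and has error $0$.
\end{enumerate}
\end{theorem}

Every costly operation is thus performed by an agent who is paid to do it, including the operations that enforce the payments. The proof is in Appendix~\ref{app:programs}. We do not claim that the thresholds are necessary in this model, since Theorem~\ref{thm:necessary} concerns hidden states.

\section{Conclusion}

Whether honest verification can resist coalitions depends on what a check reveals, and not on the discount factor. With yes-or-no checks, fault tolerance forces duplicated work, and no system of fines, traps or bounties removes the gain from sharing it. With linear checks, coding removes the duplication. Without a judge, honesty can then be made BAR-strong exactly when $n>2f+g$, and a coalitional BARNE exactly when $n>\max(2f,f+g)$. The two ways of reasoning about Byzantine agents compared in \cite{RLG} thus differ by exactly $f$ in the size of the coalitions they can handle.

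The positive results have three limits. First, they treat linear operations as free, so they are most relevant when a check is much more expensive than coding and decoding. Decoding takes polynomial time by the Berlekamp--Welch algorithm \cite{BW} when $m(n-2f-g)\ge\ell$; otherwise we rely on exhaustive search. Second, honesty is not the only equilibrium. If $n-f$ agents agree to report the zero polynomial, they are paid without working, and Theorem~\ref{thm:necessary} shows that a coalition of that size cannot be deterred by an immune protocol without a judge. Third, we assume synchrony and simultaneous reports. The corresponding thresholds under partial synchrony remain open.

\appendix

\section{The load of a BAR-strong protocol}\label{app:load}

We prove Theorem~\ref{thm:load}. Fix disjoint sets $F$ and $G$ with $|F|=f$ and $|G|=\min(g,n-f)$. Let $F$ stay silent and let all other agents follow $\tau$. We only consider the checks made in round $0$ before the decisions. Let $K_G$ be the number made by $G$, and $K'$ the number made by $N\setminus(F\cup G)$. Let $V$ be the span of all these tests, and let $J$ be the set of indices $j$ such that the coordinate form $e_j$ lies in $V$.

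\subsection{The coalition's checks are independent}

Fix a constant source $e$. We claim that the decoy parts of the $K_G$ tests of $G$ are almost surely linearly independent. Otherwise, with positive probability, some prescribed test has a decoy part in the span of those of the coalition's earlier tests. The coalition knows the source, hence $e$, so it can compute the answer from its earlier answers. Skipping such tests changes no message and lowers its cost. This contradicts the BAR-strong inequality.

The claim holds for each $e$, so it also holds when $e$ is uniform in $\F^\ell$. We assume this law from now on.

\subsection{Most blocks are determined}

We show that $\Pr[j\in J]\ge1-2\eta$ for each $j$. Fix all the coins, and fix a possible sequence of tests and answers for which $j\notin J$. The states that produce this sequence form an affine subspace of $\F^{\ell+d}$ on which $e_j$ is not constant. This subspace has the same number of points for each value of $e_j$. The decisions are determined by the coins and the sequence. Consequently the two numbers
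\[
\pi=\Pr[j\notin J\mid e_j=x],\qquad \pi'=\Pr[j\notin J,\ j\text{ accepted}\mid e_j=x]
\]
do not depend on $x$. Taking $x\ne0$ gives $\pi'\le\eta$. Taking $x=0$ gives $\pi-\pi'\le\eta$. Hence $\pi\le2\eta$.

\subsection{Counting dimensions}

Map each form in $V$ to its decoy part. The kernel has dimension at least $|J|$, and the image has dimension at least $K_G$. Therefore
\[K_G+K'\ge\dim V\ge|J|+K_G,\]
which gives $\E K'\ge(1-2\eta)\ell>0$. In particular $N\setminus(F\cup G)$ is nonempty, so $n>f+g$ and this set has $n-f-g$ members. If the load is $m$, then $m(n-f-g)\ge(1-2\eta)\ell$. When $\eta<1/(2\ell)$, the left side is an integer larger than $\ell-1$, so it is at least $\ell$. \qed

\section{Arbitrary programs}\label{app:programs}

We prove Theorem~\ref{thm:programs}. Put $d=mg$ and $k=d+1$, so that \eqref{eq:m} holds with $\ell=1$. Let the $D_{i,\nu}$ be disjoint sets of $D$ positive integers. Choose $D$ so large that $\varepsilon=\binom nf k/D$ satisfies $2M\varepsilon\le\eta$ and $r(1-\varepsilon)\ge mc$.

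\subsection{The protocol}

A \emph{step} takes two public reals $u$ and $y$. The seed supplies fresh numbers $\rho_1,\dots,\rho_d$, which define
\[W(X)=y\Big(u+\sum_{j=1}^d\rho_jX^j\Big).\]
At an integer point, $W$ is evaluated with one multiplication. The agents report and are paid as in Algorithm~\ref{alg}. If there is exactly one candidate $P$, the step returns $P(0)$. Otherwise it fails. The points are integers, so the ledger can interpolate, compare candidates and compute $P(0)$ with free operations.

The ledger runs the computation tree. When it needs a product $uv$, it draws a fresh $s$ from the seed and runs the two steps $(u,v+s)$ and $(u,s)$. It uses the difference of the two results. After a failure, or after reaching a leaf, it continues with dummy products $0\cdot0$, so that each round has exactly $2M$ steps. It accepts if no step failed and the tree accepted. In every step, $y$ is almost surely irrational.

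\subsection{No coalition saves a multiplication}

Consider a step and a coalition of $\gamma\le g$ agents. Suppose that it performs $K$ costly operations between the draw of $\rho$ and its reports. We claim that, almost surely, $W$ fits at most $K/m$ of its members.

Let $E$ be the field generated by $u$, $y$ and all the reals available to the coalition before $\rho$ is drawn. We include its private random numbers, which we may regard as drawn in advance. The field $E$ is countable, so almost surely $1,\rho_1,\dots,\rho_d$ are linearly independent over $E$. Put
\[\Lambda=E+\Q\rho_1+\dots+\Q\rho_d.\]
Free operations produce rational combinations of stored numbers, and each costly operation adds one number. So the reported values span a space of dimension at most $K$ in the $\Q$-vector space $\mathbb R/\Lambda$.

On the other hand, let $\alpha_1,\dots,\alpha_h$ be distinct positive integers with $h\le d$. Suppose that $\sum_a\lambda_aW(\alpha_a)\in\Lambda$ for some rationals $\lambda_a$. Comparing the coefficients of $\rho_j$ gives
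\[y\sum_a\lambda_a\alpha_a^{\,j}\in\Q\qquad(j=1,\dots,d).\]
Since $y$ is irrational, each of these sums is zero. By the Vandermonde determinant, all the $\lambda_a$ vanish. Thus the values $W(\alpha_a)$ are linearly independent modulo $\Lambda$.

The members fitted by $W$ report $m$ such values each, at no more than $d$ points in total. This proves the claim.

\subsection{Equilibrium}

Lemma~\ref{lem:forge} holds over $\mathbb R$ with the same proof. If at most $f$ agents deviate, $W$ is a candidate in every step. So the other agents are always paid, and every step that does not fail returns $W(0)=uy$. Hence no invalid block is accepted, and a valid one is rejected with probability at most $2M\varepsilon$. If $n>2f+g$, then $m(n-2f)\ge k$, so the candidate is unique and no step fails. This proves (a), immunity, and the error bound in (c).

For a deviating coalition, let $Z$ be the set of members that $W$ does not fit in a given step. The claim above gives $K\ge m(\gamma-|Z|)$. If fewer than $n-f$ agents deviate in total, Lemma~\ref{lem:forge} then yields \eqref{eq:round} for this step, with $0$ in place of $1/q$. Different steps occupy disjoint periods, so no costly operation is counted twice. We sum over the $2M$ steps and over the rounds, and obtain (b) and (c) as in the proof of Theorem~\ref{thm:main}. \qed

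\end{document}
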